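\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\S}{\mathcal{S}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\ones}{\boldsymbol{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ext}{Ext}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Optimal lower bounds on the lattice-free rank of locally sparse\\ packing and covering integer programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study 0/1 packing and covering programs with a bounded number of nonzeros in each row and column, in which every set of at most $s$ variables induces a nearly acyclic system. For every $\eps>0$ we show that, if the system is close enough to acyclic and $k+r\log k\le\delta s$, then $r$ rounds of all cuts from lattice-free polyhedra with $k$ facets leave a point within $\ell_\infty$-distance $\eps$ of each point that satisfies the single-row cuts. Here $\delta>0$ depends only on $\eps$ and the bound on the nonzeros. As a consequence, the edge formulations of stable set and vertex cover on a random $n$-vertex regular graph of fixed degree at least three have, with high probability, $k$-lattice-free rank $\Theta(n/\log k)$ for all $k$ up to a constant multiple of $n$. The rank is $1$ once $k$ exceeds a larger multiple of $n$. For large fixed degree and $k$ in the first range, the vertex cover gap stays above $2-\eps$ for $\Omega(n/\log k)$ rounds.

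\medskip
\noindent\textbf{Keywords.} Integer programming, packing, covering, lattice-free rank, split rank, integrality gap
\end{abstract}

\section{Introduction}

\emph{Lattice-free cuts} extend split cuts \cite{CKS} by replacing a strip with any polyhedron that has no integer point in its interior. Their power grows with the number $k$ of facets allowed. For a polytope in $[0,1]^n$, about $n/\log k$ rounds always give the integer hull, and a single round does so once $k$ exceeds the number of inequalities in the formulation. It is natural to ask how the \emph{rank} of a compact formulation behaves between these two regimes.

Bodur, Del Pia, Dey and Molinaro \cite{BDDM} proposed to bound the rank through the \emph{integrality gap}. They proved that the $k$-lattice-free rank of a well-behaved packing set is at least $\log(\text{gap})/\log(k+1)$. For covering they obtained such a bound for split cuts only. The gap of a well-behaved packing set is at most $n+1$, so this approach certifies at most logarithmically many rounds.

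We prove that on locally sparse programs of bounded degree, a constant gap forces the largest possible rank. Suppose that every set of at most $s$ variables induces a nearly acyclic system, and that the single-row cuts leave a gap bounded away from $1$. For well-behaved 0/1 packing and for 0/1 covering, the $k$-lattice-free rank is then $\Omega(s/\log k)$ for every $k$ up to a constant multiple of $s$. For stable set and vertex cover on random regular graphs of fixed degree, $s$ is linear in $n$. The rank is therefore $\Theta(n/\log k)$ until $k$ reaches order $n$, and it falls from order $n/\log n$ to $1$ while $k$ changes by a constant factor. The lower bounds allow arbitrary coefficients. They hold for all cuts that follow, over $\{0,1\}^n$, from $k$ inequalities valid for the previous relaxation.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} states the results and compares them with earlier work. The proofs for packing are in Section~\ref{sec:pack}, and those for covering in Section~\ref{sec:cover}.

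\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, $\log$ for the base-two logarithm, $\|\cdot\|$ for the Euclidean norm, and $x\circ y$ for the coordinatewise product.

\paragraph{Sets.} Our \emph{packing} and \emph{covering polytopes} are
\[
P_P=\{x\in[0,1]^n\mid Ax\le b\}\qquad\text{and}\qquad P_C=\{x\in[0,1]^n\mid Ax\ge b\},
\]
with $A$ and $b$ nonnegative and rational. We assume $P_C\neq\emptyset$ and discard zero rows. As in \cite{BDDM}, $P_P$ is \emph{well-behaved} if $A_{ij}\le b_i$ for all $i,j$.

For either type of polytope $P$, let $P^I$ be the integer hull. Let $P^R$ be the \emph{$1$-row closure} (cf.\ \cite{BDDMP}): the intersection, over all rows, of the convex hull of the 0/1 points satisfying that row. If $A$ is a 0/1 matrix and $b$ is integral, then $P^R=P$. The optimal values of $c^\top x$ over $P^I$ and $P^R$ are $z^I(c)$ and $z^R(c)$. We maximize for packing and minimize for covering.

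\paragraph{Sparsity.} We use the same letter $C$ for a row and for its support. The matrix $A$ has \emph{degree at most $\Delta$} if each row and each column has at most $\Delta$ nonzeros. It is \emph{$(s,\eta)$-sparse} if
\begin{equation}\label{eq:sparse}
\sum_{C}\max\{|C\cap U|-1,0\}\le(1+\eta)(|U|-1)\qquad\text{for all }U\subseteq[n]\text{ with }1\le|U|\le s.
\end{equation}
For the edge formulation of a graph, the left side counts the edges inside $U$, so forests satisfy \eqref{eq:sparse} with $\eta=0$. Both properties survive the deletion of columns.

\paragraph{Closures.} Let $Q\subseteq[0,1]^n$ be compact and convex. For $k\ge2$, the \emph{$k$-lattice-free closure} $\L^k(Q)$ is the intersection of the sets $\conv(Q\setminus\operatorname{int}L)$ over all full-dimensional polyhedra $L$ with at most $k$ facets and no interior integer point. The \emph{$j$-branch split closure} $\S^j(Q)$ of \cite{LR} removes instead a union of at most $j$ sets $\{x\mid\pi_0<\pi^\top x<\pi_0+1\}$ with $(\pi,\pi_0)\in\Z^n\times\Z$. Thus $\S^1$ is the split closure.

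We work with the \emph{$k$-row closure}
\[
\A_k(Q)=\bigcap_{H_1,\dots,H_k}\conv\big(\{0,1\}^n\cap H_1\cap\dots\cap H_k\big),
\]
where the $H_i$ range over the closed halfspaces containing $Q$. This is the 0/1 version of the $k$-aggregation closure of \cite{BDDMP}. It is called the $k$-dimensional knapsack closure in \cite{DD}.

All these operators are monotone under inclusion and return compact convex sets. We write $\M^{(r)}$ for the $r$-th iterate of an operator $\M$, and $\rank_\M(P)$ for the least $r$ with $\M^{(r)}(P)=P^I$. The optimal value over $\A_k^{(r)}(P)$ is $z^{k,r}(c)$. If $P'$ arises from $P$ by deleting columns, then restricting halfspaces shows that
\begin{equation}\label{eq:face}
\A_k^{(r)}(P')\times\{0\}\subseteq\A_k^{(r)}(P).
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Packing}

All our lower bounds come from the following theorem.

\begin{theorem}\label{thm:main}
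For all $\Delta\ge1$ and $\eps>0$ there are $\eta,\delta>0$ with the following property. Let $P$ be a packing polytope whose matrix has degree at most $\Delta$ and is $(s,\eta)$-sparse. Let $k\ge2$ and $r\ge0$ be integers with
\[
k+r\log k\le\delta s.
\]
Then for every $x^0\in P^R$ there is $y\in\A_k^{(r)}(P)$ with $\|y-x^0\|_\infty\le\eps$.
\end{theorem}

The proof, in Section~\ref{sec:proofmain}, assigns a cost to certain fractional points. The cost measures the number of variables that have been fixed plus the squared Euclidean size of a perturbation of the others. We show that one round raises the required cost by only $O(\log k)$. To satisfy $k$ inequalities at once we fix $O(k)$ further variables, but only within that round. This is why the hypothesis involves $k+r\log k$ and not $rk$.

\subsubsection{Applications to split, multi-branch split and lattice-free closures}

The next statement transfers Theorem~\ref{thm:main} to disjunctive cuts. It is a form of the aggregation argument of \cite{BDDM}, and Section~\ref{sec:dom} has a proof.

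\begin{proposition}\label{prop:dom}
For compact convex $Q\subseteq[0,1]^n$ we have $\A_k(Q)\subseteq\L^k(Q)$ and $\A_{2^j}(Q)\subseteq\S^j(Q)$.
\end{proposition}

\begin{corollary}\label{cor:pack}
For all $\Delta\ge1$ and $0<\eps\le1$ there are $\eta,\delta>0$ with the following property. Let $P$ be a well-behaved packing polytope whose matrix has degree at most $\Delta$ and is $(s,\eta)$-sparse. Then $z^{k,r}(c)\ge z^R(c)/(1+\eps)$ whenever $c\ge0$, $k\ge2$ and $k+r\log k\le2\delta s$. If $z^R(c)>(1+\eps)z^I(c)$ for some $c\ge0$, then
\begin{enumerate}
\item $\rank_{\L^k}(P)\ge\delta s/\log k$ for $2\le k\le\delta s$;
\item $\rank_{\S^j}(P)\ge\delta s/j$ for $2\le2^j\le\delta s$.
\end{enumerate}
\end{corollary}

Some structural assumption is needed. The logarithmic bound of \cite{BDDM} on the split rank is attained, up to a constant factor, by cliques. A disjoint union of triangles has bounded degree, gap $3/2$ and split rank $1$.

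\subsubsection{Tightness}

There are two elementary upper bounds. The first is the analogue of \cite[Theorem 2]{DD}.

\begin{proposition}\label{prop:upper}
Let $P$ be a packing or covering polytope with $m$ rows. Then $\rank_{\L^k}(P)\le\lceil n/\lfloor\log k\rfloor\rceil$ for all $k\ge2$, and $\rank_{\L^k}(P)\le1$ for $k>m+2n$.
\end{proposition}

Random graphs show that both are of the right order, and hence so are both terms in the hypothesis of Theorem~\ref{thm:main}. For each $\Delta\ge3$ there is a constant $a_\Delta<1/2$, with $a_\Delta\le2\ln\Delta/\Delta$, such that with high probability a random $\Delta$-regular graph on $n$ vertices has no stable set larger than $a_\Delta n$ \cite{Bol}.

\begin{theorem}\label{thm:random}
Fix $\Delta\ge3$ and $0<\eps<1/2-a_\Delta$. Let
\[
P=\{x\in[0,1]^n\mid x_u+x_v\le1\text{ for all edges }uv\}
\]
for a uniformly random $\Delta$-regular graph on $n$ vertices. There is $\delta>0$ such that, with probability tending to $1$, all of the following hold.
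\begin{itemize}
\item[(i)] $z^{k,r}(\ones)\ge(1/2-\eps)n$ whenever $k\ge2$ and $k+r\log k\le2\delta n$.
\item[(ii)] $\delta n/\log k\le\rank_{\L^k}(P)\le\lceil n/\lfloor\log k\rfloor\rceil$ for all $2\le k\le\delta n$.
\item[(iii)] $\rank_{\L^k}(P)=1$ for all $k>(\Delta/2+2)n$.
\end{itemize}
\end{theorem}

Corollary~\ref{cor:pack}, Proposition~\ref{prop:upper} and Theorem~\ref{thm:random} are proved in Sections~\ref{sec:cor}--\ref{sec:random}.

On these instances the bound of \cite{BDDM} is a constant. The closest earlier result that we know is due to Dash and Dubey \cite{DD}, who build on \cite{BGHMP}. For each fixed $k$ they exhibit integer-infeasible Tseitin polytopes of linear rank with respect to $k$-dimensional lattice cuts, which include the $k$-lattice-free cuts. Their bound has order $n/k$, and the number of inequalities in their polytope grows exponentially with $k$. They also note that counting gives $\Omega(n/\log(nk))$ rounds of $\A_k$ for a polytope with $2^n$ facets, and that counting does not give linear bounds for compact formulations.

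For $\A_2$, Fleming et al.\ \cite{FGIPRTW} proved linear rank bounds and Max-SAT integrality gaps. Interpolation \cite{FHL,HP} can handle $k$ up to a small power of $n$ on special infeasible systems, and then gives a small power of $n$ as a rank bound. For arbitrary packing polytopes, Eisenbrand et al.\ \cite{EFRW} approximate the $r$-th Chv\'atal--Gomory closure by local relaxations whose locality parameter is exponential in $r$. We are not aware of an earlier polynomial-size formulation with rank $\Omega(n/\log k)$ for unbounded $k$.

\subsection{Covering}

For covering, no well-behavedness assumption is needed.

\begin{theorem}\label{thm:cover}
Theorem~\ref{thm:main} also holds for covering polytopes. Moreover, for all $\Delta\ge1$ and $0<\eps\le1$ there are $\eta,\delta>0$ with the following property. Let $P$ be a covering polytope whose matrix has degree at most $\Delta$ and is $(s,\eta)$-sparse. Then $z^{k,r}(c)\le(1+\eps)z^R(c)$ whenever $c\ge0$, $k\ge2$ and $k+r\log k\le2\delta s$. If $z^I(c)>(1+\eps)z^R(c)$ for some $c\ge0$, then the two rank bounds of Corollary~\ref{cor:pack} hold for $P$.
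\end{theorem}

\begin{corollary}\label{cor:vc}
Parts (ii) and (iii) of Theorem~\ref{thm:random} hold for the vertex cover relaxation $\{x\in[0,1]^n\mid x_u+x_v\ge1\text{ for all edges }uv\}$. For every $\eps>0$ there are $\Delta$ and $\delta>0$ such that, with probability tending to $1$, this relaxation of a random $\Delta$-regular graph has integrality gap at least $2-\eps$ after $\lfloor\delta n/\log k\rfloor$ rounds of $\A_k$ or $\L^k$, for all $2\le k\le\delta n$. The same holds after $\lfloor\delta n\rfloor$ rounds of split cuts.
\end{corollary}

The gap $2-\eps$ was known to survive linearly many Lov\'asz--Schrijver rounds \cite{STT}, which cover splits on single variables, and polynomially many Chv\'atal--Gomory rounds \cite{ST}.

\section{Proofs for packing problems}\label{sec:pack}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

We assume $\eps\le1/6$ and prove the theorem with $6\eps$ in place of $\eps$. Choose an integer $R\ge2$ with $(1-\eps)^R\le\eps$, and put
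\begin{gather*}
M=\lceil(2^\Delta+1)/\eps\rceil,\qquad \rho=(\eps/M)^R,\qquad L=2R+1,\qquad \xi=\frac1{2L\Delta},\\
M'=\lceil3\Delta/\eps^2\rceil,\qquad \eta=\min\Big\{\frac\xi2,\frac1{3M'+3}\Big\}.
\end{gather*}
Throughout, \emph{constant} and \emph{bounded} refer to quantities that depend only on $\Delta$ and $\eps$. Our choice of $\delta$ will guarantee $s\ge2L\Delta$.

The first three subsections adapt ideas from lower bounds for lift-and-project hierarchies. Closing a fixed set under short paths, and letting its influence die out along the attached trees, come from \cite{STT}. Peeling a sparse graph and cutting it at random come from \cite{ABLT,CMM}. The main new step is Proposition~\ref{prop:round}.

\subsubsection{Closed sets}

Let $G$ be the bipartite incidence graph of variables and rows. The \emph{length} of a path or cycle is its number of rows, and $\dist$ is the corresponding distance between variables. Applying \eqref{eq:sparse} to the variables of a cycle of length $\ell\le s$ gives $\ell\ge1+1/\eta$. In particular, $G$ has no cycle of length at most $L$.

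A \emph{link} of $F\subseteq[n]$ is a path of length at most $L$ between two distinct variables of $F$, with no inner variable in $F$ and no row contained in $F$. The set $F$ is \emph{closed} if it has no link.

Suppose $F$ is closed and nonempty. Contracting $F$ and the rows contained in it to a single node creates no cycle of length at most $L$. So the part of the contracted graph within distance $R$ of that node is a tree. This has two consequences.
\begin{itemize}
\item[(T1)] Each $j\notin F$ is the end of at most one path of length at most $R$ whose first variable, and no other, lies in $F$.
\item[(T2)] If a row $C\not\subseteq F$ has a variable at distance less than $R$ from $F$, then it has a unique variable $u$ nearest to $F$. The shortest path from $F$ to any other variable of $C$ is the path to $u$ followed by $C$.
\end{itemize}

Define
\[
\psi(F)=(1+\xi)|F|-\sum_{C\subseteq F}(|C|-1).
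\]
Then $\psi(F\cup J)\le\psi(F)+2|J|$. By \eqref{eq:sparse}, $\psi(F)\ge\xi|F|/2$ whenever $|F|\le s$.

\begin{lemma}\label{lem:close}
Let $|F|\le s$ and $\psi(F)\le\xi s/4$. There are a closed set $F'\supseteq F$ and an integer $\ell\ge0$ with
\[
|F'|\le s/2,\qquad \psi(F')\le\psi(F)-\ell/2,\qquad |F'\setminus F|\le\ell L\Delta.
\]
We call $F'$ a \emph{closure} of $F$.
\end{lemma}

\begin{proof}
While the current set has a link, add all variables of the rows of that link. Let $w\le L\Delta$ be the sum of $|C|-1$ over these rows. Both ends of the link are already present, so at most $w-1$ variables are added. The sum in $\psi$ grows by at least $w$. Hence $\psi$ changes by at most $(1+\xi)(w-1)-w\le-1/2$.

A set of size at most $s$ with $\psi\le\xi s/4$ has size at most $s/2$. Its successor then has size at most $s/2+L\Delta\le s$. By induction all the sets have size at most $s/2$. Take $\ell$ to be the number of links added.
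\end{proof}

\subsubsection{Configurations}

For each row $C$, the restriction of $x^0$ to $C$ is the mean of a distribution on the feasible vectors in $\{0,1\}^C$. Round its probabilities down to multiples of $1/M$ and give the remainder to the zero vector. After switching some ones to zeros, we get a distribution $\nu_C$ that is uniform on a multiset of $M$ feasible vectors and has marginals
\[
p_j=\max\{0,(\lfloor Mx^0_j\rfloor-2^\Delta)/M\}\in[x^0_j-\eps,\,x^0_j].
\]

A \emph{state} of variable $j$ is either \emph{dead} or a pair consisting of a \emph{bit} and an \emph{age} in $\{0,\dots,R-1\}$. Only bits of positive probability under Bernoulli$(p_j)$ are allowed. The \emph{output} of a state is its bit if its age is at least $1$, and is $0$ if its age is $0$ or it is dead.

Given a state of a variable $u\in C$, a \emph{transition} through $C$ draws states for the other variables of $C$.
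\begin{itemize}
\item With probability $\eps$ there is a \emph{reset}. The bits are drawn from $\nu_C$ and the ages are $0$.
\item Otherwise, if $u$ has age $h\le R-2$, the bits are drawn from $\nu_C$ conditioned on the bit of $u$, and the ages are $h+1$. If $u$ has age $R-1$ or is dead, the new states are dead.
\end{itemize}
In every case the outputs on $C$, including that of $u$, are dominated by a vector in the support of $\nu_C$. So they satisfy the row.

Let $\pi_j$ be the law that gives age $h$ probability $\eps(1-\eps)^h$, with an independent Bernoulli$(p_j)$ bit, and gives the dead state probability $(1-\eps)^R$. A transition from $u$ to $j$ maps $\pi_u$ to $\pi_j$. By conditioning on the last reset, we see that any $R$ consecutive transitions ending at $j$ map \emph{every} law to $\pi_j$.

Let $F$ be closed and let $\mu=(\mu_j)_{j\in F}$ be laws of states. We extend $\mu$ to a family $\Ext_F(\mu)$ on all variables. If $1\le\dist(j,F)<R$, we run the transitions along the shortest path from $F$ to $j$. If $\dist(j,F)\ge R$, we use $\pi_j$. At distance exactly $R$ these two rules agree. The map $\Ext_F$ is affine.

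A \emph{configuration} $(F,\sigma)$ is a closed set $F$ with $|F|\le s$, together with states $(\sigma_j)_{j\in F}$ whose outputs, padded with zeros, satisfy all rows. Let $\mu(F,\sigma)$ be the extension of the point masses at the $\sigma_j$. Let $x(F,\sigma)\in[0,1]^n$ be its vector of expected outputs.

\begin{lemma}\label{lem:config}
Let $(F,\sigma)$ be a configuration and $x=x(F,\sigma)$.
\begin{itemize}
\item[(i)] $x_j\in\{0,1\}$ for $j\in F$, and $x_j\in\{0\}\cup[\rho,1-\eps]$ for $j\notin F$.
\item[(ii)] For each row $C\not\subseteq F$, the vector $(x_j/(1-\eps^2))_{j\in C\setminus F}$ is a convex combination of 0/1 vectors that satisfy the row together with $(x_j)_{j\in C\cap F}$. In particular $x\in P$.
\item[(iii)] If $F'\supseteq F$ is closed, then $\Ext_{F'}(\mu(F,\sigma)|_{F'})=\mu(F,\sigma)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Every positive transition probability from one variable to another is at least $\eps/M$, and every positive value of $\pi_j$ is at least $\rho$. Outside $F$, age $0$ has probability $\eps$.

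(ii) If (T2) applies to $C$, let $u$ be the variable it provides. Otherwise every $j\in C$ has law $\pi_j$, and we choose any $u\in C$. Draw the state of $u$ and make one transition through $C$. The outputs satisfy the row and have means $x_j$. They vanish on $C\setminus F$ if there is a reset and, in case $u\notin F$, the age of $u$ is $0$. This has probability at least $\eps^2$. Remove mass $\eps^2$ from the zero vector and renormalize.

(iii) The claim is clear at $j$ if $j\in F'$ or $\dist(j,F')\ge R$. Otherwise let $w$ be the variable of $F'$ nearest to $j$.

If $\dist(j,F)<R$, apply (T1) for $F'$ to the shortest path from $F$ to $j$. The part of this path after its last variable in $F'$ must be the path from $w$ to $j$. So both sides run the same transitions.

If $\dist(j,F)\ge R$, then either $w$ has law $\pi_w$, or the left side runs $\dist(w,F)+\dist(w,j)\ge R$ consecutive transitions. In both cases it gives $\pi_j$.
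\end{proof}

\subsubsection{Sampling with bounded dependence}

\begin{lemma}\label{lem:sample}
Let $(F,\sigma)$ be a configuration and let $H\subseteq[n]\setminus F$ with $|H|\le s$. There are random states $(\sigma_j)_{j\in H}$, with laws given by $\mu(F,\sigma)$, such that the outputs on $F\cup H$, padded with zeros, always satisfy all rows. They are generated from independent seeds, one for each node of $G$, and $\sigma_j$ depends only on the seeds at bounded distance from $j$.
\end{lemma}

\begin{proof}
Let $G_H$ be the subgraph of $G$ induced by $H$ and the rows. Consider a nonempty subgraph of $G_H$ with minimum degree at least two, $v$ nodes and $e$ edges. By \eqref{eq:sparse}, $e\le(1+\eta)v$.

If one of its components is a cycle, that cycle has more than $1/\eta$ nodes. Otherwise its edges split into maximal paths, possibly closed, whose inner nodes have degree two. Their number is
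\[
\frac12\sum_{u:\,\deg u\ge3}\deg u\le3(e-v)\le3\eta e,
\]
so one of them has at least $1/(3\eta)\ge M'+1$ edges. In both cases there is a \emph{segment}: a sequence of $M'$ consecutive nodes of degree two that is incident with $M'+1$ edges.

Now take $G_H$ apart. If some node has degree at most one, delete it and make its remaining neighbor, if any, its \emph{parent}. Otherwise delete a segment. Declare one of its $M'+1$ edges, chosen uniformly, to be \emph{broken}, and let each node of the segment take as parent its neighbor on the side away from the broken edge. The order of the deletions is deterministic. The parents form a rooted forest that contains every unbroken edge. Each parent is determined by one seed at bounded distance.

Let $\tilde x_j=x(F,\sigma)_j/(1-\eps^2)$. Lemma~\ref{lem:config}(ii) gives each row $C$ a distribution on $\{0,1\}^{C\cap H}$ with marginals $\tilde x_j$, whose vectors are feasible together with the outputs on $F$. \emph{Mark} each variable independently with probability $\eps^2/3$, and proceed from the roots downwards.
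\begin{itemize}
\item A row draws a vector from its distribution, conditioned on the value of its parent if it has one.
\item A variable that is marked or is a root draws a fresh Bernoulli$(\tilde x_j)$ value.
\item Any other variable copies its value from the vector of its parent.
\end{itemize}
Given the forest and the marks, the value of $j$ is Bernoulli$(\tilde x_j)$.

Choose a constant $R'$ with $(1-\eps^2/3)^{R'}\le\eps^2/3$. Set the output of $j$ to $0$ if $j$ is marked, or meets a broken edge, or has at least $R'$ variable ancestors of which the nearest $R'$ are all unmarked. Otherwise its output is its value. The outputs are dominated by the vector of each row, so they are feasible. Each depends only on seeds at bounded distance.

The three exceptions have total probability at most $\eps^2$, so the expected output of $j$ is at least $x(F,\sigma)_j$. Switch outputs to zero independently to obtain equality. Finally, draw each $\sigma_j$ from its prescribed law conditioned on its output.
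\end{proof}

Suppose $F'=F\cup H$ is closed and $|F'|\le s$. The lemma then gives a random configuration $(F',\sigma')$, and Lemma~\ref{lem:config}(iii) yields
\begin{equation}\label{eq:mart}
\E\,\mu(F',\sigma')=\mu(F,\sigma),\qquad \E\,x(F',\sigma')=x(F,\sigma).
\end{equation}

\subsubsection{A rounding lemma}

We need the Beck--Fiala guarantee \cite{BF} together with a Chernoff-type bound. Bansal \cite{Ban} showed that such guarantees can be combined. We give a short direct proof with an exponential potential, in the spirit of \cite{LRR}.

\begin{lemma}\label{lem:BF}
Let $N$ be a finite set, $y\in[0,1]^N$, $c\in\R^N$ and $0<\kappa\le1/5$. For $i\in[k]$ let $v^i,w^i\in\R^N$, where $\sum_i|v^i_j|\le1$ for all $j$, $\|w^i\|_\infty\le1$ and $\|w^i\|^2\le T$. There is $z\in\{0,1\}^N$ that agrees with $y$ on its integral coordinates and satisfies, for all $i$,
\[
0\le c^\top(z-y)\le3\|c\|_\infty,\qquad |(v^i)^\top(z-y)|\le4,\qquad (w^i)^\top(z-y)\le2\kappa T+\frac{\ln(2k)}\kappa+3.
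\]
\end{lemma}

\begin{proof}
Assume $N\neq\emptyset$ and put
\[
f_i(z)=\kappa(w^i)^\top(z-y)+5\kappa^2\sum_j(w^i_j)^2z_j(1-z_j),\qquad
\Gamma(z)=\sum_ie^{f_i(z)}+\frac1{|N|}\sum_jz_j(1-z_j).
\]
Start at $z=y$, where $\Gamma\le2ke^{2\kappa^2T}$. Let $S$ be the set of fractional coordinates of $z$, and suppose $|S|\ge4$. Call $i$ \emph{active} if $\sum_{j\in S}|v^i_j|>4$. Fewer than $|S|/4$ indices are active. So the subspace $V\subseteq\R^S$ orthogonal to $c$ and to the active $v^i$ has dimension at least $|S|/2$. Move to a minimizer of $\Gamma$ over $(z+V)\cap[0,1]^N$.

We claim that a new coordinate becomes integral. If not, the Hessian of $\Gamma$ at the minimizer is positive semidefinite on $V$. On $\R^S$ this Hessian is $B_1-10B_2$, where $B_1=\sum_ie^{f_i}\nabla f_i\nabla f_i^\top$ and $B_2$ is diagonal with entries $\sum_ie^{f_i}\kappa^2(w^i_j)^2+1/(5|N|)$. Since $|\partial_jf_i|\le2\kappa|w^i_j|$, the positive semidefinite matrix $B_2^{-1/2}B_1B_2^{-1/2}$ has trace at most $4|S|$. But it would have at least $|S|/2$ eigenvalues of size at least $10$, a contradiction.

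Repeat until $|S|\le3$. At that point $\kappa(w^i)^\top(z-y)\le\ln\Gamma(z)\le\ln(2k)+2\kappa^2T$. Round each remaining coordinate up if $c_j\ge0$ and down otherwise. This gives the first and third bounds. The value $(v^i)^\top z$ does not change while $i$ is active, and its net change afterwards is at most $4$.
\end{proof}

\subsubsection{The effect of one round}

Let $\lambda_0=1-3\eps$. A \emph{position} is a triple $(F,\sigma,\lambda)$, where $(F,\sigma)$ is a configuration and $\lambda\in[0,1]^n$. Its \emph{point} is $\lambda\circ x(F,\sigma)$ and its \emph{cost} is
\[
\psi(F)+\frac2{\eps^2}\sum_{j\notin F}(\lambda_j-\lambda_0)^2.
\]
Let $K_t$ be the convex hull of the points of all positions of cost at most $t$. It is compact, and $K_t\subseteq P$ by Lemma~\ref{lem:config}(ii).

\begin{proposition}\label{prop:round}
There is a constant $D_0\ge1$ such that $K_t\subseteq\A_k(K_{t+D_0\log k})$ whenever $t\ge0$, $k\ge2$ and $t+D_0k\le\xi s/4$.
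\end{proposition}

\begin{proof}
Let $(\beta^i)^\top z\le\beta^i_0$, $i\in[k]$, be valid for $K_{t+D_0\log k}$, and let $c\in\R^n$. It suffices to find $Z\in\{0,1\}^n$ that satisfies these $k$ inequalities and has $c^\top Z\ge\max\{c^\top y\mid y\in K_t\}$.

The constants are chosen in the following order. First comes the constant $D\ge1$ of \eqref{eq:conc} below, which does not depend on the later choices. Next we set
\[
p_*=\frac{\eps^2}{\eps^2+2D/\rho^2},\qquad \Lambda=\sqrt{\frac{8D}{p_*\rho^2}}.
\]
Then we let $T$ be a sufficiently large constant times $\log k$, in particular with $T\ge16\Lambda^2$. The constant $D_0$ is chosen last. Each use of Lemma~\ref{lem:close} below starts from a set with $\psi\le t+O(k)$ and size at most $s/2+O(k)$, so it is legitimate once $D_0$ is large.

\medskip\noindent\emph{Step 1: an extremal position.}
Among the positions of cost at most $t$ whose point maximizes $c^\top y$, choose one, $(F,\sigma,\lambda)$, of least cost. We may take $\lambda_j\in\{0,1\}$ for $j\in F$. Write
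\[
x=x(F,\sigma),\qquad y=\lambda\circ x,\qquad N=\{j\notin F\mid x_j>0\}.
\]
Put $d_j=\lambda_j-\lambda_0$ for $j\notin F$, and $d_j=0$ on $F$.

Let $F'\supseteq F$ be closed with $|F'|\le s$. By \eqref{eq:mart}, some position $(F',\sigma',\lambda)$ has objective value at least $c^\top y$. Its cost cannot be smaller, so
\begin{equation}\label{eq:min}
\psi(F')\ge\psi(F)+\frac2{\eps^2}\sum_{j\in F'\setminus F}d_j^2.
\end{equation}
Taking for $F'$ a closure of $F\cup\{j\}$ shows that $\|d\|_\infty\le\eps$. If $F'$ is a closure of $F\cup J$, then \eqref{eq:min} forces $\ell\le4|J|$ in Lemma~\ref{lem:close}. Hence
\begin{equation}\label{eq:small}
|F'\setminus F|\le(1+4L\Delta)|J|.
\end{equation}

Outside $F$, none of the bounds $0\le\lambda_j\le1$ is tight. There is therefore $\theta\ge0$ with
\begin{equation}\label{eq:theta}
d_j=\theta c_jx_j\qquad(j\notin F).
\end{equation}
Indeed, if $c\circ x$ vanishes outside $F$, then $d=0$ by minimality of the cost. Otherwise, if \eqref{eq:theta} failed, a slight rotation of $d$ would raise the objective at no cost. It follows that $d$ is supported on $N$ and that $|\theta c_j|\le1/\rho$ on $N$.

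Let $D_1$ be a constant with the following property. If $|J|\le T/\eps^2$ and $F'$ is a closure of $F\cup J$, then at most $D_1T$ variables lie within distance $R$ of $F'\setminus F$. Such a constant exists by \eqref{eq:small}. Put $T_1=(D_1+3)T/\rho$.

We are in the \emph{far case} if $\|d\|\ge4T_1/\sqrt T$, and in the \emph{near case} otherwise. Let $h=T_1d/\|d\|^2$ in the far case and $h=0$ in the near case. Then $\|h\|_\infty\le\eps$ and $\|h\|\le\sqrt T/4$.

\medskip\noindent\emph{Step 2: splitting each inequality into three parts.}
For $i\in[k]$, let $g^i\in\R^N$ maximize $\sum_{j\in N}\beta^i_jx_jg_j$ subject to $\|g\|^2\le T$ and $\|g\|_\infty\le\eps$, and in the far case also $d^\top g\le0$. Let $J_i=\{j\mid|g^i_j|=\eps\}$, so that $|J_i|\le T/\eps^2$. Put $w^i_j=g^i_j/x_j$. The only nonlinear constraint is strict at $g=0$, so the Karush--Kuhn--Tucker conditions hold. With \eqref{eq:theta} they read
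\begin{equation}\label{eq:KKT}
\beta^i_j=\alpha_i\,\theta c_j+\tau_i\,w^i_j+\gamma^i_j\qquad(j\in N),
\end{equation}
where
\begin{itemize}
\item $\alpha_i\ge0$, and $\alpha_i>0$ only in the far case and with $d^\top g^i=0$;
\item $\tau_i\ge0$, and $\tau_i>0$ only if $\|g^i\|^2=T$;
\item $\gamma^i$ is supported on $J_i$, and $\gamma^i_jg^i_j\ge0$.
\end{itemize}
We extend vectors indexed by $N$ by zeros.

Let $F_i$ be a closure of $F\cup J_i$. Define $\lambda^i=\lambda+g^i+h$ outside $J_i$. For $j\in J_i$, let $\lambda^i_j=1$ if $g^i_j>0$ and $\lambda^i_j=0$ otherwise. Then $\lambda^i\in[0,1]^n$.

The difference $\|d+g^i+h\|^2-\|d\|^2$ is at most $3T_1+T$ in the far case, because $d^\top g^i\le0$. It is at most $8T_1+T$ in the near case. Also $\psi(F_i)\le\psi(F)+2T/\eps^2$. So for large $D_0$,
\begin{equation}\label{eq:cost}
\text{every position }(F_i,\sigma',\lambda^i)\text{ has cost at most }t+D_0\log k.
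\end{equation}

\medskip\noindent\emph{Step 3: fixing $O(k)$ more variables.}
Let $u$ be the restriction of $c\circ x$ to $N$, scaled to unit length, or $u=0$ if this restriction vanishes. Put $\lambda^+=\lambda+\eps u$. In the near case put $\lambda^-=\lambda^+$. In the far case put $\lambda^-=\lambda-\Lambda u$; there $u=d/\|d\|$ and $\|d\|\ge\Lambda$. In both cases $\lambda^\pm_j\in[\eps,1-\eps]$ for $j\notin F$.

We run a random process on configurations $(U,\sigma)$, starting from $U=F$. Each variable $j$ that joins $U$ receives an independent uniform $\omega_j\in[0,1]$. Writing $x^U=x(U,\sigma)$, we follow these vectors:
\begin{itemize}
\item $y^\pm$, where $y^\pm_j=x^U_j\,\mathbf 1[\omega_j\le\lambda^\pm_j]$ for $j\in U\setminus F$, and $y^\pm_j=x^U_j\lambda^\pm_j$ for all other $j$;
\item $W^i=\lambda^i\circ\bar x^i$, where $\bar x^i$ is the vector of expected outputs of $\Ext_{F_i}(\mu(U,\sigma)|_{F_i})$.
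\end{itemize}
Initially $\bar x^i=x$, by Lemma~\ref{lem:config}(iii). At all times $\bar x^i=x^U$ on $F_i$, and $\bar x^i=x$ outside the set $E_i$ of variables within distance $R$ of $F_i\setminus F$. We have $J_i\subseteq E_i$ and $|E_i|\le D_1T$.

Apply Lemma~\ref{lem:sample} to $(U,\sigma)$ with $H=F_i\setminus U$, and keep only the states on $F_i$. This expresses $\bar x^i$ as an average of vectors $x(F_i,\sigma')$. By \eqref{eq:cost}, at all times
\begin{equation}\label{eq:valid}
(\beta^i)^\top W^i\le\beta^i_0.
\end{equation}

Call $j$ \emph{open} if $j\notin U$ and $x^U_j>0$. Call $j\in J_i\cap U$ \emph{won for $i$} if $x^U_j=1$ and $y^+_j=y^-_j=1-\lambda^i_j$. Let $\Sigma_i$ be the sum of $|\gamma^i_j|$ over all $j$ that are open or won for $i$. The \emph{load} of an open variable $j$ is $\sum_i|\gamma^i_j|/\Sigma_i$. Here and below, $0/0=0$.

A \emph{step} picks an open variable $j$ of load greater than $\rho\eps/4$, replaces $U$ by a closure of $U\cup\{j\}$, and draws the new states by Lemma~\ref{lem:sample}. The process \emph{succeeds} when no such variable remains. We stop it in any case after $\lceil16k/(p_*\rho^2\eps^2)\rceil$ steps. Each step raises $\psi(U)$ by at most $2$.

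By \eqref{eq:mart}, the vectors $x^U$, $y^\pm$ and $W^i$ are martingales. In particular, a coordinate equal to zero stays zero. So $y^\pm$ and $W^i$ always agree with $y$ outside $N$, and no $\Sigma_i$ ever increases.

To bound the number of steps, consider
\[
\sum_{i\in[k]}\ \sum_{j\text{ won for }i}|\gamma^i_j|/\Sigma_i\ \in[0,k].
\]
This quantity never decreases. If a step picks $j\in J_i$, then $j$ becomes won for $i$ with probability at least $\rho\eps$. Each step therefore raises the quantity by at least $(\rho\eps)^2/4$ in expectation. The expected number of steps is at most $4k/(\rho\eps)^2$, so the process fails with probability at most $p_*/4$.

\medskip\noindent\emph{Step 4: a good outcome.}
We claim that there is a constant $D$ such that the final value $Y$ of any of $y^+$, $y^-$, $W^i$ satisfies
\begin{equation}\label{eq:conc}
\E\exp\big(w^\top(Y-\E Y)\big)\le\exp(D\|w\|^2)\qquad\text{for all }w\in\R^n.
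\end{equation}
Consider a step that adds the set $H$ to $U$. This set is known before the seeds of the step are drawn, and we count the $\omega_j$ among the seeds. Only coordinates in the set $B(H)$ of variables within distance $2R$ of $H$ can change. Each of them lies in $[0,1]$ and depends on boundedly many seeds, and each seed affects boundedly many of them.

By the bounded differences inequality \cite{McD} and Cauchy--Schwarz, the increment $Y'-Y$ of the step has conditional moment bound
\[
\E\exp\big(w^\top(Y'-Y)\big)\le\exp\Big(D'\sum_{j\in B(H)}w_j^2\Big)
\]
for a constant $D'$. So $\exp(w^\top Y)$, divided by the product of these bounds over the steps taken, is a supermartingale. The sets $H$ of different steps are disjoint, so each $j$ lies in boundedly many sets $B(H)$. This proves \eqref{eq:conc}.

By \eqref{eq:conc}, $w^\top Y$ has variance at most $2D\|w\|^2$. It deviates from its mean by $a>0$ in a given direction with probability at most $\exp(-a^2/(4D\|w\|^2))$. We use this three times. Let $\chi$ be the norm of the restriction of $c\circ x$ to $N$, so that the restriction of $c$ to $N$ has norm at most $\chi/\rho$.
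\begin{itemize}
\item The variable $c^\top(y^+-y)$ has mean $\eps\chi$ and variance at most $2D\chi^2/\rho^2$. By the second moment inequality, it is nonnegative with probability at least $p_*$. If $\chi=0$, it is identically zero.
\item In the far case, $c^\top(y^--y)$ has mean $-\Lambda\chi$. By Chebyshev's inequality, it is positive with probability at most $p_*/4$.
\item Suppose $\tau_i>0$. For $j\in J_i$ we have $g^i_j(\lambda^i_j-\lambda_j)\ge(g^i_j)^2$. Hence
\[
\E\,(w^i)^\top(W^i-y^\pm)=\sum_{j\in N}g^i_j(\lambda^i_j-\lambda^\pm_j)\ge T-\sqrt T\,(\|h\|+\Lambda)\ge T/2.
\]
Since $\|w^i\|^2\le T/\rho^2$, the probability that $(w^i)^\top(W^i-y^\pm)<T/4$ for some such $i$ and some sign is at most $3k\exp(-\rho^2T/(256D))$. This is at most $p_*/4$ by the choice of $T$.
\end{itemize}

So there is a successful outcome in which the first event occurs and the other two do not. Fix it. In the near case let $y^*=y^+$. In the far case let $y^*$ be a convex combination of $y^+$ and $y^-$ with $c^\top y^*=c^\top y$. In both cases
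\begin{equation}\label{eq:good}
c^\top y^*\ge c^\top y,\qquad (w^i)^\top(W^i-y^*)\ge T/4\quad\text{whenever }\tau_i>0.
\end{equation}

\medskip\noindent\emph{Step 5: rounding.}
Put $v^i_j=4\gamma^i_j/(\rho\eps\Sigma_i)$ for open $j$, and $v^i_j=0$ otherwise. The process succeeded, so $\sum_i|v^i_j|\le1$. Apply Lemma~\ref{lem:BF} on $N$ to $y^*$, $c$, the vectors $v^i$ and the vectors $\rho w^i$, with $\kappa=\rho/16$. Outside $N$ the vector $y^*$ is already integral. We obtain $Z\in\{0,1\}^n$ with $c^\top Z\ge c^\top y$.

By \eqref{eq:valid}, it remains to show that $(\beta^i)^\top(W^i-Z)\ge0$ for each $i$. The difference $W^i-Z$ is supported on $N$, and we treat the three terms of \eqref{eq:KKT} in turn.

Suppose $\alpha_i>0$. Then we are in the far case and $d^\top g^i=0$. The vector $W^i$ agrees with $x\circ(\lambda+g^i+h)\in[0,1]^n$ outside $E_i$. Therefore
\[
\theta c^\top(W^i-y)\ge d^\top(g^i+h)-|E_i|/\rho\ge T_1-D_1T/\rho\ge3/\rho\ge\theta c^\top(Z-y).
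\]

Suppose $\tau_i>0$. Lemma~\ref{lem:BF} and the choice of $T$ give
\[
(w^i)^\top(Z-y^*)\le T/8+16\ln(2k)/\rho^2+3/\rho\le T/4.
\]
With \eqref{eq:good}, this yields $(w^i)^\top(W^i-Z)\ge0$.

Finally, consider $\gamma^i$. On $J_i$ we have $W^i_j=\lambda^i_jx^U_j$. If $j\in J_i$ is not open, then $x^U_j\in\{0,1\}$ and $0\le Z_j\le x^U_j$. So $\gamma^i_j(W^i_j-Z_j)\ge0$, and this term equals $|\gamma^i_j|$ if $j$ is won for $i$. If $j\in J_i$ is open, then $\gamma^i_j(W^i_j-y^*_j)\ge\rho\eps|\gamma^i_j|$. Altogether,
\[
(\gamma^i)^\top(W^i-Z)\ge\rho\eps\Sigma_i-\frac{\rho\eps\Sigma_i}4\,\big|(v^i)^\top(Z-y^*)\big|\ge0.\qedhere
\]
\end{proof}

\subsubsection{End of the proof}

Let $\delta=\xi/(4D_0)$. The hypothesis $k+r\log k\le\delta s$ gives $s\ge2/\delta\ge2L\Delta$. It also gives $t+D_0k\le\xi s/4$ for all $t\le rD_0\log k$. By Proposition~\ref{prop:round} and monotonicity,
\[
K_0\subseteq\A_k^{(r)}(K_{rD_0\log k})\subseteq\A_k^{(r)}(P).
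\]
The position with $F=\emptyset$ and $\lambda=\lambda_0\ones$ has cost $0$. Its point has coordinates
\[
y_j=(1-3\eps)\big(1-\eps-(1-\eps)^R\big)p_j\in[x^0_j-6\eps,\,x^0_j].
\]
This proves Theorem~\ref{thm:main}.\qed

\subsection{Proof of Proposition~\ref{prop:dom}}\label{sec:dom}

The complement of the removed set is a union of $q$ closed convex sets $X_1,\dots,X_q$ that cover $\Z^n$, where $q\le k$ or $q\le2^j$ respectively. Let $\beta^\top x\le\beta_0$ be valid for every $Q\cap X_i$.

The convex hull of the 0/1 points of $X_i$ that violate this inequality is compact and disjoint from $Q$. So some halfspace $H_i\supseteq Q$ contains none of these points. Every 0/1 point of $H_1\cap\dots\cap H_q$ then satisfies the inequality, and hence so does $\A_q(Q)$.\qed

\subsection{Proof of Corollary~\ref{cor:pack}}\label{sec:cor}

Color the variables greedily with at most $\Delta^2$ colors so that no row contains two of the same color. Since $P$ is well-behaved, each color class is feasible. Hence $z^R(c)\ge z^I(c)\ge\|c\|_1/\Delta^2$ for $c\ge0$.

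Apply Theorem~\ref{thm:main} with accuracy $\eps/(2\Delta^2)$ to an optimal point of $P^R$, and call the resulting constants $\eta$ and $2\delta$. We get
\[
z^{k,r}(c)\ge(1-\eps/2)z^R(c)\ge z^R(c)/(1+\eps).
\]
Now suppose $z^R(c)>(1+\eps)z^I(c)$. If $k\le\delta s$ and $r\log k\le\delta s$, then $\A_k^{(r)}(P)\not\subseteq P^I$. Proposition~\ref{prop:dom} gives both rank bounds.\qed

\subsection{Proof of Proposition~\ref{prop:upper}}

For nonempty $B\subseteq[n]$ with $|B|\le\log k$, the set $\{x\mid\sum_{j\in B}|x_j-1/2|\le|B|/2\}$ is lattice-free and has at most $k$ facets. A point of the cube lies outside its interior exactly when it is integral on $B$. Partition $[n]$ into $\lceil n/\lfloor\log k\rfloor\rceil$ such blocks. Sequential convexification \cite{Bal} gives the first bound.

For the second, consider a packing polytope with $A$ and $b$ scaled to be integral. Let $\beta^\top x\le\beta_0$ be valid for $P^I$ but not for $P$. The polyhedron
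\[
\{x\mid Ax\le b+\ones,\ -\ones\le x\le2\cdot\ones,\ \beta^\top x\ge\beta_0\}
\]
has at most $m+2n+1$ facets and no interior integer point. Its interior contains every point of $P$ that violates the inequality. The covering case is symmetric.\qed

\subsection{Proof of Theorem~\ref{thm:random}}\label{sec:random}

Take $\eta$ from Theorem~\ref{thm:main} with accuracy $\eps/2$, and let $\ell=\lceil2(1+\eta)/\eta\rceil$. We use two standard properties that a random $\Delta$-regular graph has with high probability.
\begin{itemize}
\item For some $\zeta>0$ depending only on $\Delta$ and $\eta$, each set $U$ of at most $\zeta n$ vertices spans at most $(1+\eta/2)|U|$ edges \cite[Theorem 4.16]{HLW}.
\item There are at most $\sqrt n$ cycles of length at most $\ell$, since their expected number is bounded \cite{Wor}.
\end{itemize}
Delete one vertex from each such cycle. In the remaining graph, sets with $|U|\le\ell$ induce forests, and for $|U|>\ell$ we have $(1+\eta/2)|U|\le(1+\eta)(|U|-1)$. So the remaining matrix is $(\zeta n,\eta)$-sparse.

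The point $\frac12\ones$ lies in its $1$-row closure. For a suitable $\delta$ and large $n$, Theorem~\ref{thm:main} and \eqref{eq:face} give
\[
z^{k,r}(\ones)\ge(1/2-\eps/2)(n-\sqrt n)\ge(1/2-\eps)n
\]
whenever $k+r\log k\le2\delta n$. This is (i). Since $z^I(\ones)\le a_\Delta n<(1/2-\eps)n$, parts (ii) and (iii) follow from Propositions~\ref{prop:dom} and~\ref{prop:upper}, with $m=\Delta n/2$.\qed

\section{Proofs for covering problems}\label{sec:cover}

The map $x\mapsto\ones-x$ preserves $\Z^n$ and the cube, so it commutes with all our closures. It sends a covering polytope to the packing polytope with the same matrix and right-hand side $A\ones-b\ge0$.

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
The first assertion follows from this symmetry.

For the second, let $x\in P^R$ be optimal for $c$, and let $S=\{j\mid x_j<\eps/(4\Delta)\}$. For each row $C$, write the restriction of $x$ to $C$ as the mean of a distribution on feasible 0/1 vectors. With probability at least $1-\eps/4$ the vector vanishes on $C\cap S$. Conditioning on this event raises each other marginal by a factor of at most $1/(1-\eps/4)$. Increasing coordinates within the cube preserves membership in the hull of a covering row. Hence
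\[
\tilde x_j=\min\{1,x_j/(1-\eps/4)\}\qquad(j\notin S)
\]
defines a point in the $1$-row closure of the polytope obtained by deleting the columns in $S$.

Apply the first assertion to $\tilde x$ with accuracy $\eps^2/(8\Delta)$, which is at most $\eps x_j/2$ for $j\notin S$. By \eqref{eq:face}, we get $y\in\A_k^{(r)}(P)$ with
\[
y\le\Big(\frac1{1-\eps/4}+\frac\eps2\Big)x\le(1+\eps)x.
\]
This bounds $z^{k,r}(c)$. The rank bounds follow as in Section~\ref{sec:cor}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vc}]
The symmetry exchanges the vertex cover and stable set relaxations, so their ranks agree. Apply Theorem~\ref{thm:random}(i) with an accuracy $\eps'$. For $k\le\delta n$ and $r\log k\le\delta n$, the $r$-th $k$-row closure of the vertex cover relaxation contains a point of value at most $(1/2+\eps')n$.

Every vertex cover has at least $(1-a_\Delta)n$ vertices. The ratio $(1-a_\Delta)/(1/2+\eps')$ is at least $2-\eps$ for large $\Delta$ and small $\eps'$. Proposition~\ref{prop:dom} transfers the bound to $\L^k$ and, with $k=2$, to split cuts.
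\end{proof}

\end{document}
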